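# How Low Can the Numerical Rank of a Diffusion Denoiser Go?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. observed that denoiser Jacobians have low numerical rank, with a U-shaped dependence on the noise level. For a mixture of $K$ Gaussians on orthogonal $r$-dimensional subspaces, they bounded the rank by $Kr$. We determine how far the numerical rank of the exact denoiser can fall.

In their model, with $K\to\infty$ and $(\log K)/r$ convergent, the numerical rank is U-shaped. On an explicit window of noise levels it converges in law to a finite random variable. There the leading singular vectors are projections of the noise, and they do not transfer between images.

For general data in $\mathbb R^d$, let $D(s)$ be the mean Jacobian trace per coordinate at noise variance $s$, and let the numerical rank retain a fraction $\eta^2$ of the squared Frobenius norm. On a compact noise interval, a $C^1$ profile $0<D\le1$ is compatible with a vanishing rank ratio as $d\to\infty$ if and only if $(1-\eta^2)(sD)'\ge D^2$. Whenever this holds, some mixtures of full-rank Gaussians approximate $D$ and have numerical rank bounded independently of $d$, with any prescribed confidence at each noise level in the interval.

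## 1 Introduction

The singular vectors of a denoiser's Jacobian are used to edit images, and its rank is used as evidence of low-dimensional structure in data. Chen et al. [CZG+24] developed both uses. They found that the numerical rank of trained denoisers falls and then rises with the noise level, and their editing method works near the bottom of this curve. For data on $K$ orthogonal subspaces of dimension $r$, they proved that the rank is at most $Kr$.

Their theorem concerns the exact rank, whereas their experiments measure a numerical rank. The exact rank equals $Kr$ at every intermediate noise level, so it can neither be bounded more tightly nor produce a U shape. This leaves open how low the numerical rank can be, and what a low value says about the data. We answer both questions for exact denoisers in high dimension.

> ***The numerical rank can stay bounded while the dimension of the data grows. One differential inequality decides which denoising loss curves allow this.***

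**Main results.**

- **From $Kr$ to $O(1)$ in the subspace model.** When $K\to\infty$ and $(\log K)/r$ converges, increasing noise takes the numerical rank from about $r$ down to $O(1)$ and then up to about $Kr$. Theorem 1 locates the transitions and gives the limit law at the bottom.
- **A lower bound for general data.** For data with a finite second moment, the optimal denoising loss and its derivative bound the expected numerical rank from below (Theorem 2).
- **A construction that reaches the threshold.** Take a positive $C^1$ loss curve on a compact noise interval for which this lower bound vanishes. It is approximated by full-dimensional data whose numerical rank is $O(\log(2/p))$ with probability $1-p$ at each noise level in the interval (Theorem 3). At the value $\eta=0.99$ used in [CZG+24], the Jacobian can have bounded numerical rank and trace close to $0.0199\,d$. The constant $0.0199$ is optimal as the interval widens.

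The lower bound is elementary, and most of the work lies in the construction. The closest earlier examples produce large Jacobian eigenvalues with vanishing probability at any fixed noise level [GJ26]. Here a bounded number of eigenvalues must dominate at typical inputs throughout an interval. Appendix B discusses prior work further.

**Notations.** The eigenvalues of $A\succeq0$ are $\lambda_1\ge\lambda_2\ge\cdots$, and its *energy* is $\|A\|_F^2=\sum_i\lambda_i^2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal N_v=\mathcal N(0,vI)$. For random quantities, $o(\cdot)$, $O(\cdot)$ and $\asymp$ hold in probability.

## 2 Preliminaries on Denoiser Jacobians

**Posterior mean predictor.** Let $x_0\sim\mu$ in $\mathbb R^d$, where $\mu$ has a finite second moment and is not a point mass. With $\epsilon\sim\mathcal N_1$ and $\alpha=\alpha_t\in(0,1)$, put
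$$x_t=\sqrt\alpha\,x_0+\sqrt{1-\alpha}\,\epsilon,\qquad f(x_t)=\mathbb E[x_0\mid x_t].$$
Equivalently, one observes $y=x_0+\sqrt s\,\epsilon$ with $s=(1-\alpha)/\alpha$. If $p_s$ is the density of $y$, Tweedie's formula gives
$$J_s(y):=\nabla_y\mathbb E[x_0\mid y]=\frac{\operatorname{Cov}(x_0\mid y)}s=\operatorname{Cov}(\epsilon\mid y)=I+s\nabla^2\log p_s(y).\tag{1}$$
Thus $J_s\succeq0$, $\mathbb EJ_s\preceq I$, and $\nabla f$ is a positive multiple of $J_s$.

**Numerical rank.** Fix $\eta\in(0,1)$ and put $\xi=1-\eta^2$. Following [CZG+24], define
$$\operatorname{rank}_\eta(A)=\min\Big\{m:\ \sum_{i\le m}\lambda_i^2>\eta^2\|A\|_F^2\Big\}.$$
This is invariant under scaling. The *rank ratio* is $\operatorname{rank}_\eta(J_s)/d$.

**Trace profile.** The optimal loss $\operatorname{mmse}(s)=\mathbb E|x_0-\mathbb E[x_0\mid y]|^2$ satisfies [PP09, GWSV11]
$$\operatorname{mmse}(s)=s\,\mathbb E\operatorname{tr}J_s,\qquad \operatorname{mmse}'(s)=\mathbb E\|J_s\|_F^2.\tag{2}$$
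We call $D_\mu(s)=\mathbb E\operatorname{tr}J_s/d\in(0,1]$ the *trace profile*. The quantity $dD_\mu(s)$ is a standard measure of dimension at noise variance $s$ [WV11]. For a Gaussian on an $r$-dimensional subspace with variances much larger than $s$, it is close to $r$.

## 3 The U-Shaped Rank Curve of a Subspace Mixture

We begin with the model of [CZG+24], with equal subspace dimensions.

**Assumption 1.** The matrices $P_1,\dots,P_K$ project onto mutually orthogonal subspaces of dimension $r$. The class $h$ is uniform on $\{1,\dots,K\}$, and $x_0\sim\mathcal N(0,P_h)$. We let $K\to\infty$ with $2(\log K)/r\to c\in[0,\infty)$.

Let $\mathcal I(q)=q-1-\log q$, and let $q(u)>1$ solve $\mathcal I(q)=u$. Define
$$\alpha_c=1-\frac1{q(2(\log K)/r)},\qquad\alpha_\infty=\lim\alpha_c.$$
When $c=0$, we have $\alpha_c\sim2\sqrt{(\log K)/r}$. For $b>0$ with $b\alpha_\infty<1$, put
$$x_b=b^2\quad\text{if }c=0,\qquad x_b=\frac1c\,\mathcal I\Big(\frac1{1-b\alpha_\infty}\Big)\quad\text{if }c>0.$$
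This number increases with $b$ and equals $1$ at $b=1$. Finally, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process.

**Theorem 1.** *Under Assumption 1, $\nabla f(x_t)$ has exact rank $Kr$ for every $\alpha\in(0,1)$. Its numerical rank $R$ behaves as follows, where $a$ is fixed.*

| Signal level, in order of increasing noise | Numerical rank |
|---|---|
| $\alpha=a\alpha_c$ with $a>1$ and $a\alpha_\infty<1$ | $R=(\eta^2+o(1))\,r$ |
| $\alpha=a\alpha_c$ with $1/2<a<1$ | $R\to R_a$ in law |
| $\alpha=a\alpha_c$ with $0<a\le1/2$ | $R=K^{1-x_{2a}+o(1)}$ |
| $\alpha^2r\to0$ | $R=(\eta^2+o(1))\,Kr$ |

*Here*
$$R_a=\min\Big\{m:\sum_{j\le m}\Gamma_j^{-2a}>\eta^2\sum_{j\ge1}\Gamma_j^{-2a}\Big\}$$
*is almost surely finite. In the window $1/2<a<1$, the following also hold.*

1. *The normalized spectrum $(\lambda_j/\lambda_1)_j$ converges in law in $\ell^2$ to $((\Gamma_1/\Gamma_j)^a)_j$.*
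2. *For fixed $j$, the $j$-th singular vector is $v_j=\pm P_k\epsilon/|P_k\epsilon|+o(1)$, where $k$ has the $j$-th largest value of $|P_k\epsilon|$ among $k\ne h$.*
3. *Every unit vector $v$ chosen from $x_0$, $h$ and randomness independent of $\epsilon$ satisfies $|\nabla f(x_t)v|=o(\|\nabla f(x_t)\|)$.*
4. *For fixed $\tau>0$, there are a sign for $v_1$ and a step $\lambda\asymp(\log K)^{-1/2}$ such that, in probability,*
$$\frac{|f(x_t+\lambda v_1)-f(x_t)-\lambda\nabla f(x_t)v_1|}{|\lambda\nabla f(x_t)v_1|}\to\frac{e^\tau-1-\tau}{\tau}.$$

The proof is in Appendix C. The theorem has three consequences.

- **The model already has a U-shaped curve.** No training error is needed to produce it. Its bottom is unrelated to $r$, and its spectrum there follows a power law although every component has a flat spectrum.
- **At the bottom, the leading directions come from the noise.** They are asymptotically orthogonal to the subspace containing the image. By item 3, they do not transfer even to a fresh noisy copy of the same image.
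- **At the bottom, linearity fails along the top direction.** The relative error is of constant order at a vanishing step size. This is consistent with the bound on the absolute error in [CZG+24].

## 4 A Sharp Threshold for General Data

We now drop Assumption 1 and fix an interval $\mathcal S=[s_0,s_1]$ with $0<s_0<s_1<\infty$.

### 4.1 The lower bound

**Theorem 2.** *For every $\mu$ as in Section 2 and every $s>0$, with $D=D_\mu$,*
$$\frac{\mathbb E\operatorname{rank}_\eta(J_s)}d\ \ge\ \left(\frac{D(s)}{\sqrt{(sD)'(s)}}-\sqrt\xi\right)_+^2.\tag{3}$$
*If the left side is at most $\rho$ throughout $\mathcal S$, then, with $\zeta=(\sqrt\xi+\sqrt\rho)^2$,*
$$D(s_0)\le\Big[\frac{s_0}{s_1}+\frac1\zeta\Big(1-\frac{s_0}{s_1}\Big)\Big]^{-1}.\tag{4}$$

The right side of (3) vanishes exactly when
$$\xi\,(sD)'\ge D^2.\tag{5}$$

### 4.2 The matching construction

Once (5) holds, the rank need not grow with the dimension at all.

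**Theorem 3.** *Let $D\in C^1(\mathcal S)$ take values in $(0,1]$ and satisfy (5), and let $\gamma>0$. There are $C$ and $d_0$, depending only on $D,\mathcal S,\eta,\gamma$, with the following property.*

*For all $d\ge d_0$ and $p\in[1/d,1/2]$, there is a finite Gaussian mixture $\mu$ on $\mathbb R^d$ whose component covariances are at least $I/C$, with $\mathbb E|x_0|^2\le Cd$ and $\sup_{\mathcal S}|D_\mu-D|\le\gamma$. For each $s\in\mathcal S$, with probability at least $1-p$, there is $m\le C\log(2/p)$ such that*
$$\operatorname{rank}_\eta(J_s)\le m,\qquad\lambda_m>1,\qquad\sum_{i>m}(\lambda_i-D(s))^2\le\gamma^2d,\qquad\Big|\frac{\|J_s\|_F^2}d-(sD)'(s)\Big|\le\gamma.$$

**Corollary 1.** *Let $D\in C^1(\mathcal S)$ take values in $(0,1]$. There are distributions $\mu_d$ on $\mathbb R^d$ with $D_{\mu_d}\to D$ and $\mathbb E\operatorname{rank}_\eta(J_s)/d\to0$, both uniformly on $\mathcal S$, if and only if (5) holds on $\mathcal S$.*

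**Corollary 2.** *Take $\mu$ from Theorem 3 with $D\equiv\xi/2$ and $\gamma$ small enough in terms of $\eta$. Append $\lfloor\xi^2d/5\rfloor$ independent $\mathcal N(0,\Lambda)$ coordinates, for any $\Lambda>0$. The denoiser is exactly linear on these coordinates, with gain $\Lambda/(\Lambda+s)$. Nevertheless, for each $s\in\mathcal S$, with probability at least $1-p$, the numerical rank is at most $C\log(2/p)$ and all the singular vectors it retains are orthogonal to these coordinates.*

The proofs are in Appendix D. These results show what a measurement of low rank certifies.

- **It bounds the trace by a fixed fraction of $d$, and no better.** As $\rho\to0$ and $s_1/s_0\to\infty$, the bound (4) tends to $\xi$. The constant profile $D\equiv\xi$ satisfies (5), so it is approximated with bounded rank. On a fixed interval, (4) with $\rho=0$ is attained by the profile $1/(sD)=1/s_1+(1/s-1/s_1)/\xi$.
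- **It need not find a useful subspace.** The coordinates in Corollary 2 give linear directions shared by all images, with gain as close to one as desired. The numerical rank discards all of them.
- **It does not imply transferability.** In Theorem 3 with fixed $p$, the top eigenvalue has order $\sqrt d$ on the stated event. At an independent input $y'$, however, (1) gives $\mathbb E[v_1^\top J_s(y')v_1]\le1$.

## 5 Conclusion

In the subspace model under Assumption 1, the bound $Kr$ improves to $O(1)$ for the numerical rank on an explicit noise window. For general data and $C^1$ trace profiles on compact intervals, inequality (5) separates profiles that force a rank proportional to $d$ from those that can be approximated with bounded rank. In both cases the low rank comes from competition between mixture components in the posterior.

## Appendix A. Future Directions

Our results concern exact denoisers, and Theorems 1 and 3 are asymptotic. They do not show that the same mechanism causes the low rank of trained networks. In particular, the arms of the U in Theorem 1 have heights of order $r$ and $Kr$, whereas the measured arms approach $d$. The mixtures in Theorem 3 have exponentially many components, and the guarantee holds at each noise level separately. It remains to find the best constant in that theorem, and to decide whether a fixed trace profile is compatible with numerical rank exactly one.

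## Appendix B. Discussion on Related Works

**Spectra of denoiser Jacobians.** Low effective rank was observed in [MKSF20] and related to subspace mixtures in [CZG+24, WZZ+24]. Ventura et al. [VAS+24] analyze spectral gaps for linear manifold models. Achilli et al. [AVS+24] give a heuristic account of how the empirical score loses dimensions through memorization. Theorem 1 concerns the population denoiser, so no finite training set is involved.

**Random energy models.** The counting argument in Appendix C is that of Derrida's model [Der81], applied to diffusion in [BBDM24]. A second threshold at half the critical inverse temperature, with Poisson limits beyond it, is known for fluctuations of partition functions [BKL02, BBM05]. Our contribution is to show that this threshold governs the Jacobian's numerical rank and singular vectors.

**Large posterior covariances.** Xun and Price [XP26] use random codebooks to prove sampling lower bounds. Gao and Jiao [GJ26] show that the worst-case expected energy has order $d^{3/2}$ at one noise level and order $d$ after integration over an interval. Their examples have an eigenvalue of order $d$ with probability of order $d^{-1/2}$, on a window of width of order $d^{-1/2}$. Theorem 3 controls the whole spectrum at typical inputs on a fixed interval, and it attains the exact threshold. We know of no earlier example with bounded numerical rank and trace proportional to $d$ on such an interval.

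**Information theory.** The inequality $(sD)'\ge D^2$ is the Cauchy–Schwarz step behind the concavity of entropy power [Vil00]. Theorem 2 applies that step separately to two parts of the spectrum. Superposition codes are due to Cover [Cov72], and their piecewise Gaussian loss curves appear in [MGS10, BS13]. We add a spectral estimate at the jumps of these curves (Lemma 2) and a way to spread the jumps across noise levels.

## Appendix C. Proofs in Section 3

### C.1 Reduction to a random energy model

Put $n=r/2$, $\ell=\log K$ and $\beta=\alpha/(1-\alpha)$. The definition of $\alpha_c$ gives $\alpha_c^2n\asymp\ell$. Write
$$z_k=P_kx_t,\qquad\hat z_k=z_k/|z_k|,\qquad Y_k=\frac{|z_k|^2}{2(1-\alpha)},\qquad\omega_k=\frac{e^{\alpha Y_k}}{\sum_je^{\alpha Y_j}},\qquad\bar z=\sum_k\omega_kz_k.$$
Given $h$, the $Y_k$ are independent. For $k\ne h$ they have law $\operatorname{Gamma}(n)$, as does $(1-\alpha)Y_h$. By Lemmas 1 and 2 of [CZG+24], $f=\sqrt\alpha\,\bar z$ and
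$$G:=\frac{\nabla f}{\sqrt\alpha}=\sum_k\omega_kP_k+\beta\Big(\sum_k\omega_kz_kz_k^\top-\bar z\bar z^\top\Big).\tag{6}$$
The second term is a covariance supported on the sum of the subspaces. Hence the exact rank is $Kr$. Note also that $\beta|z_k|^2=2\alpha Y_k$.

Let $\varphi$ be the inverse of $u\mapsto-\log\mathbb P(\operatorname{Gamma}(n)>u)$. It is increasing and concave, because the Gamma law is log-concave for $n\ge1$. Define
$$X_k=\varphi^{-1}(Y_k)/\ell,\qquad F_K(x)=\alpha_c(\varphi(x\ell)-n)/\ell.$$
For $k\ne h$, the variables $\ell X_k$ are independent standard exponentials. When $\alpha=a\alpha_c$, the weight $\omega_k$ is proportional to $K^{aF_K(X_k)}$.

Cramér's theorem for $c>0$, and moderate deviations for $c=0$, give $F_K\to F$ on $(0,\infty)$, where
$$F(x)=\alpha_\infty(q(cx)-1)/c\quad(c>0),\qquad F(x)=2\sqrt x\quad(c=0).$$
By concavity, $F_K$ and $F_K'$ converge locally uniformly. The limit is strictly concave, with $F(0+)=0$ and $bF'(x_b)=1$. In particular $F'(1)=1$. Since $Y_h=n/(1-\alpha)+O(\sqrt n)$, we have $F_K(X_h)\to F(x_a)$, and so $X_h\to x_a$.

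For fixed $0\le x<x'$ with $x<1$, binomial concentration gives
$$\#\{k\ne h:X_k\in[x,x')\}=K^{1-x+o(1)},\qquad\max_{k\ne h}X_k\to1.\tag{7}$$
In particular $\max_kY_k=O(n)$. Partition $[0,1]$ into short intervals and use (7) and the monotonicity of $F_K$. For fixed $b>0$, this yields
$$\sum_{k\ne h}K^{bF_K(X_k)}=K^{\Psi(b)+o(1)},\qquad\Psi(b)=\max_{0\le x\le1}\{1-x+bF(x)\}.\tag{8}$$
The unique maximizer is $x_{\min(b,1)}$. By the same estimate, indices with $X_k$ outside any fixed neighborhood of it contribute a fraction $K^{-\Omega(1)}$ of the sum.

### C.2 Proof of Theorem 1

**The case $a>1$.** Here $\Psi(a)=aF(1)<aF(x_a)$, so $1-\omega_h=K^{-\Omega(1)}$. The second term of (6) has trace
$$\sum_k2\alpha Y_k\omega_k(1-\omega_k)=O(\sqrt{n\ell})\,K^{-\Omega(1)}=o(\sqrt r).$$
Thus $\|G-P_h\|_F=o(\sqrt r)$. The Hoffman–Wielandt inequality bounds the $\ell^2$ distance between ordered spectra by the Frobenius distance, so $R=(\eta^2+o(1))r$.

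**The case $\alpha^2r\to0$.** Put $W_k=e^{\alpha(Y_k-n)}$. The Gamma moment generating function gives $\mathbb E(W_k-1)^2\to0$ and $\mathbb E(2\alpha Y_kW_k)^2=O(\alpha^2r^2)=o(r)$, including for $k=h$. After multiplication by $\sum_jW_j$, the second term of (6) lies between $0$ and $\sum_k2\alpha Y_kW_k\hat z_k\hat z_k^\top$. Therefore
$$\Big\|\Big(\sum_jW_j\Big)G-\sum_kP_k\Big\|_F^2=o(Kr),$$
and $R=(\eta^2+o(1))Kr$.

**An approximation for $0<a<1$.** Now $\Psi(a)>aF(1)$ and $x_a<1$, so $\max_k\omega_k\to0$. Put $\sigma_k=\omega_k(1+2\alpha Y_k)$. Then
$$G=\sum_k\sigma_k\hat z_k\hat z_k^\top+\sum_k\omega_k(P_k-\hat z_k\hat z_k^\top)-\beta\bar z\bar z^\top.$$
The index $h$ has $\omega_h=o(\max_k\omega_k)$ and $\sigma_h=o(\max_k\sigma_k)$. By (8) with $b=2a$, all but a vanishing fraction of $|\omega|^2$ comes from indices with $X_k$ near $x_{\min(2a,1)}>0$. These have $Y_k\ge n$, so
$$|\sigma|^2\ge(1-o(1))(2\alpha n)^2|\omega|^2.$$
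The middle term of $G$ therefore has energy $(r-1)|\omega|^2=O(|\sigma|^2/\ell)$. The last term has norm
$$\beta|\bar z|^2\le\sum_k\omega_k\sigma_k\le(\max_k\omega_k)^{1/2}|\sigma|.$$
Consequently
$$\Big\|G-\sum_{k\ne h}\sigma_k\hat z_k\hat z_k^\top\Big\|_F=o(|\sigma|).\tag{9}$$
The share of the energy of $G$ in its top $m$ eigenvalues thus differs from the corresponding share for $\sigma$ by $o(1)$, uniformly in $m$.

**The case $a\le1/2$.** Fix a small $\delta>0$. Since $\max_kY_k=O(n)$, all but a vanishing fraction of $|\sigma|^2$ also comes from indices with $|X_k-x_{2a}|\le\delta$. The $\sigma_k$ are ordered as the $X_k$ are. With probability tending to one, therefore,
$$\#\{k:X_k>x_{2a}+\delta\}\le R\le\#\{k:X_k\ge x_{2a}-\delta\}.$$
Apply (7) and let $\delta\to0$.

**The case $1/2<a<1$.** Label the indices $k\ne h$ as $(1),(2),\dots$ in decreasing order of $X_k$. We may realize these order statistics as $\ell X_{(j)}=\log(\Gamma_K/\Gamma_j)$. For fixed $j$, we have $X_{(j)}\to1$, and the mean value theorem gives
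$$\omega_{(j)}/\omega_{(1)}\to(\Gamma_1/\Gamma_j)^a.$$
The same limit holds for $\sigma_{(j)}/\sigma_{(1)}$, since $\alpha(Y_{(1)}-Y_{(j)})=O(1)$ and $\alpha Y_{(1)}\to\infty$. For all $j$, concavity gives
$$\frac{\sigma_{(j)}}{\sigma_{(1)}}\le\frac{\omega_{(j)}}{\omega_{(1)}}\le\Big(\frac{\Gamma_1}{\Gamma_j}\Big)^{aF_K'(X_{(1)})}.$$
The exponent tends to $a>1/2$, and $\Gamma_j/j\to1$. Dominated convergence gives convergence in $\ell^2$, together with $|\sigma|=O(\sigma_{(1)})$ and $|\omega|=O(\omega_{(1)})$. With (9), this proves item 1.

Ties in the definition of $R_a$ have probability zero. Indeed, given $\Gamma_2,\Gamma_3,\dots$, the point $\Gamma_1$ is uniform on $(0,\Gamma_2)$, and each energy share is strictly monotone in it. Hence $R\to R_a$ in law. The limiting eigenvalues are distinct, so (9) and the Davis–Kahan theorem give item 2.

For item 3, condition on $v$, $h$ and all the $Y_k$. Each $\hat z_k$ with $k\ne h$ is uniform on the unit sphere of its subspace. The conditional mean of $|\sum_{k\ne h}\sigma_k\hat z_k\langle\hat z_k,v\rangle|^2$ is thus at most $\sigma_{(1)}^2/r$. Now use (9) and $r\to\infty$.

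For item 4, choose $v_1=\hat z_{(1)}+o(1)$ and $\lambda=\tau/(\beta|z_{(1)}|)\asymp\ell^{-1/2}$. The step changes $\alpha Y_k$ by
$$\beta\lambda\langle z_k,v_1\rangle+\tfrac12\beta\lambda^2|P_kv_1|^2=\tau\mathbf 1_{k=(1)}+o(1),$$
uniformly in $k$. Since $\omega_{(1)}\to0$, the normalizing sum changes by a factor $1+o(1)$. The $z_k$ are orthogonal, $|\omega|=O(\omega_{(1)})$, and $\lambda=o(|z_{(1)}|)$. Hence $\bar z$ changes by
$$(e^\tau-1)\omega_{(1)}z_{(1)}+o(\omega_{(1)}|z_{(1)}|).$$
The linear prediction is $\lambda Gv_1=\tau\omega_{(1)}z_{(1)}+o(\omega_{(1)}|z_{(1)}|)$. Comparing the two proves item 4. ∎

## Appendix D. Proofs in Section 4

### D.1 Proof of Theorem 2

Let $R=\operatorname{rank}_\eta(J_s)$. The eigenvalues after the first $R$ have energy at most $\xi\|J_s\|_F^2$. Applying Cauchy–Schwarz to the two groups gives
$$\operatorname{tr}J_s\le(\sqrt R+\sqrt{\xi d})\,\|J_s\|_F.$$
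Take expectations, apply Cauchy–Schwarz again, and use (2). This gives $D\le(\sqrt{\mathbb ER/d}+\sqrt\xi)\sqrt{(sD)'}$, which is (3).

If $\mathbb ER\le\rho d$ on $\mathcal S$, then $-(1/(sD))'\ge1/(\zeta s^2)$. For $u<v$ in $\mathcal S$, it follows that
$$\frac1{uD(u)}-\frac1{vD(v)}\ge\frac1\zeta\Big(\frac1u-\frac1v\Big).\tag{10}$$
Taking $u=s_0$ and $v=s_1$, and using $D(s_1)\le1$, proves (4). ∎

### D.2 Tools for the construction

The distribution in Theorem 3 is a product of blocks of dimension $k$, with $k$ of order $\sqrt d$ for fixed $p$. At a given noise level, most blocks have a nearly scalar Jacobian. A few are deciding between codewords and have eigenvalues of order $k$. To separate the two contributions, fix $\theta\in(0,1)$ and define the *clipped energy*
$$\Phi(A)=\sum_i\min(\lambda_i(A),\theta k)^2.$$
By Hoffman–Wielandt, $\sqrt\Phi$ is $1$-Lipschitz in the Frobenius norm.

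We use two standard facts. Take $\lceil e^{k\mathsf R}\rceil$ independent codewords with law $\mathcal N_\Delta$ in $\mathbb R^k$, and add independent $\mathcal N_v$ noise to a uniformly chosen word. Put $\mathsf C=\frac12\log(1+\Delta/v)$.

- **Decoding** [Sha57]. If $\mathsf R<\mathsf C$, the word can be recovered with error probability $e^{-\Omega(k)}$, averaged over codebooks.
- **Soft covering** [Cuf13]. If $\mathsf R>\mathsf C$, the expected total variation distance between the output law and $\mathcal N_{\Delta+v}$ is $e^{-\Omega(k)}$.

Explicitly, for $N$ words, information density $\imath$ and any real $u$, the two quantities are at most $\mathbb P(\imath\le u)+Ne^{-u}$ and $\mathbb P(\imath>u)+\frac12\sqrt{e^u/N}$. Take $u=k(\mathsf R+\mathsf C)/2$ and apply Chernoff's bound. The first conclusion persists when $v$ decreases, and the second when $v$ increases.

**Lemma 1 (stability).** *In dimension $k$, the following hold with an absolute constant $C$.*

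1. *Suppose $x_0$ is drawn from a mixture whose label $T$ can be guessed from $y$ with error probability $\delta$. Then*
$$\mathbb E\|J_s-\operatorname{Cov}(\epsilon\mid y,T)\|_F^2\le Ck^2\sqrt\delta.$$
2. *If $0<s'<s$ and $\operatorname{TV}(\nu*\mathcal N_{s'},\nu'*\mathcal N_{s'})\le\delta$, the two observations can be coupled so that*
$$\mathbb E\|J^\nu_s-J^{\nu'}_s\|_F^2\le C\Big(\frac s{s-s'}\Big)^2k^2\sqrt\delta.$$

*Proof.* Write a covariance as half the second moment of the difference of two independent samples. Cauchy–Schwarz then gives
$$\|\operatorname{Cov}\pi-\operatorname{Cov}\pi'\|_F^2\le C\operatorname{TV}(\pi,\pi')\int|e|^4\,d(\pi+\pi')(e).$$
If $\pi$ and $\pi'$ are conditional laws of standard Gaussian vectors, the expectation of the right side is at most $Ck^2\sqrt{\mathbb E\operatorname{TV}(\pi,\pi')}$.

In item 1, the expected total variation distance is at most $\mathbb E[1-\sum_j\mathbb P(T=j\mid y)^2]\le2\delta$.

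In item 2, write $y=x_0+\sqrt{s'}\,\epsilon_1+\sqrt{s-s'}\,\epsilon_2$. The two joint laws of $(\epsilon_2,y)$ are within distance $\delta$. At a common observation drawn from the first law, the two posteriors of $\epsilon_2$ are therefore within $2\delta$ on average. Under a maximal coupling of the observations they are within $3\delta$ on average. Finally, (1) gives
$$J_s-I=\frac s{s-s'}\big(\operatorname{Cov}(\epsilon_2\mid y)-I\big).\qquad∎$$

The next lemma is the main estimate. Across the decoding threshold of a code, the loss jumps by order $k$. The lemma shows that, for small $\theta$, eigenvalues below $\theta k$ account for little of this jump.

**Lemma 2 (one codebook).** *Let $c_1,\dots,c_N$ be independent with law $\mathcal N_\Delta$ in $\mathbb R^k$, where $k\ge2$. Let $T$ be a uniform index, let $y=c_T+\sqrt v\,\epsilon$, and let $A_v$ be the covariance of $c_T$ given $y$ and the codebook. For every interval $W$ in a fixed compact subset of $(0,\infty)$,*
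$$\int_W\mathbb E\,\Phi(A_v)\,dv\le Ck\big(\theta+\sqrt{|W|}\big).$$
*The expectation includes the codebook, and $C$ depends only on $\Delta$ and the compact set.*

*Proof.* Let $w$ be the vector of posterior weights, and put $Q=\operatorname{diag}(w)-ww^\top$. Define
$$u_i=c_i-\frac\Delta{\Delta+v}y,\qquad U=[u_1,\dots,u_N],\qquad b=\frac{\Delta v}{\Delta+v}.$$
Then $A_v=UQU^\top$. Averaged over the codebook, $u_T$ has law $\mathcal N_b$ and is independent of $y$.

*Step 1: the spectrum of $A_v$ is close to that of $bkQ$.* Put $B=U^\top U-bkI$ and $H=Q^{1/2}BQ^{1/2}$. The nonzero eigenvalues of $A_v$ are those of $bkQ+H$. Since $0\preceq Q\preceq\operatorname{diag}(w)$,
$$\|H\|_F^2=\operatorname{tr}(QBQB)\le\sum_{i,j}w_iw_jB_{ij}^2.$$
The diagonal terms have total expectation at most $\mathbb E(|u_T|^2-bk)^2=2b^2k$.

For the other terms, write $u_i=\rho_i\,y/|y|+u_i^\perp$. Given $y$, the law of the codebook and the weights are unchanged when any one word is transformed by an orthogonal map fixing $y$. So, given $y$ and all the $\rho_i$ and $|u_i^\perp|$, the directions of the $u_i^\perp$ are independent and uniform. For $i\ne j$, the conditional mean of $B_{ij}^2$ is
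$$\rho_i^2\rho_j^2+\frac{|u_i^\perp|^2|u_j^\perp|^2}{k-1}.$$
By Jensen's inequality, these terms contribute at most $\mathbb E\rho_T^4+\mathbb E|u_T|^4/(k-1)\le Ck$. We have shown
$$\mathbb E\|H\|_F^2\le Ck.\tag{11}$$

Put $\psi(x)=\min(x,1-x,\theta)^2$, and list the weights in decreasing order. For $i\ge2$ we have $\lambda_i(Q)\le w_i\le1/2$. Also $\lambda_1(Q)\le w_1$ and $\lambda_1(Q)\le\operatorname{tr}Q\le2(1-w_1)$. With (11), this gives
$$\mathbb E\,\Phi(A_v)\le Ck^2\,\mathbb E\sum_i\psi(w_i)+Ck.\tag{12}$$

*Step 2: integrate over the noise level.* Realize the observations as $y=(\tau c_T+\mathsf B_\tau)/\tau$, where $\tau=1/v$ and $\mathsf B$ is a Brownian motion. The filtering equation [LS01] is
$$dw_i=w_i\Big\langle c_i-\sum_jw_jc_j,\ d\widetilde{\mathsf B}_\tau\Big\rangle=\langle UQe_i,\ d\widetilde{\mathsf B}_\tau\rangle,$$
where $\widetilde{\mathsf B}$ is the innovation Brownian motion.

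Let $\phi\in C^2[0,1]$ be convex with $\phi(0)=\phi'(0)=0$. Then $0\le\sum_i\phi(w_i)\le\phi(1)\le\int_0^1\phi''$. Itô's formula therefore gives
$$\int_W\mathbb E\sum_i\phi''(w_i)|UQe_i|^2\,dv\le C\int_0^1\phi''.$$
We have $|UQe_i|^2=bk(Q^2)_{ii}+(Q^{1/2}HQ^{1/2})_{ii}$. By Hölder's inequality for Schatten norms, the absolute values of the last terms sum to at most $\|Q\|_F\|H\|_F$. Put $\mathcal X=k\int_W\mathbb E\|Q\|_F^2\,dv$, which is finite. Cauchy–Schwarz and (11) yield
$$k\int_W\mathbb E\sum_i\phi''(w_i)(Q^2)_{ii}\,dv\le C\int_0^1\phi''+C\|\phi''\|_\infty\sqrt{\mathcal X|W|}.\tag{13}$$

First take $\phi''=1$. Then $\mathcal X\le C+C\sqrt{\mathcal X}$, so $\mathcal X\le C$. Next take $\phi''(x)=\psi(x)/(x(1-x))^2$. This function extends continuously to $[0,1]$, is at most $4$, and has integral at most $16\theta$. Since $(Q^2)_{ii}\ge w_i^2(1-w_i)^2$, inequality (13) gives
$$k\int_W\mathbb E\sum_i\psi(w_i)\,dv\le C\big(\theta+\sqrt{|W|}\big).$$
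Substituting into (12) finishes the proof. ∎

### D.3 Building one block

Dividing $D$ by a constant slightly greater than one makes (5) strict and gives $D<1$. It changes $D$ and $(sD)'$ arbitrarily little, so it suffices to prove Theorem 3 under these strict inequalities. Extend $D$ as a $C^1$ function to a slightly larger compact interval $\mathcal S_2\subset(0,\infty)$ on which they still hold and $D>0$. Choose a compact interval $\mathcal S_1$ with $\mathcal S\subset\operatorname{int}\mathcal S_1$ and $\mathcal S_1\subset\operatorname{int}\mathcal S_2$.

**Lemma 3 (a superposition code).** *For every $\delta>0$ there are $\theta$, $C$ and $V_0>0$ with the following property. For all large $k$, some finite mixture $\nu$ of Gaussians $\mathcal N(z,V_0I_k)$ with $|z|\le C\sqrt k$ satisfies*
$$\sup_{\mathcal S_1}|D_\nu-D|\le\delta,\qquad\int_{\mathcal S_2}\Big(\frac{\mathbb E\,\Phi(J_s)}k-D(s)^2\Big)_+ds\le\delta.$$

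*Proof.* Put $V(s)=sD(s)/(1-D(s))$, so that $D=V/(V+s)$. We have $1/V=1/(sD)-1/s$ and $(sD)'>D^2$, so $V$ is strictly increasing.

Take a uniform partition $\tau_0<\dots<\tau_n$ of $\mathcal S_2$, and put
$$V_j=V(\tau_j),\qquad\Delta_j=V_j-V_{j-1},\qquad\mathsf R_j=\tfrac12\log\Big(1+\frac{\Delta_j}{\tau_j+V_{j-1}}\Big).$$
For $j=1,\dots,n$, independently draw a codebook of $\lceil e^{k\mathsf R_j}\rceil$ words with law $\mathcal N_{\Delta_j}$. Let $\pi_j$ be the uniform law on it. Define
$$\nu_j=\mathcal N_{V_0}*\pi_1*\dots*\pi_j,\qquad\nu=\nu_n.$$
Fix $\kappa>0$ smaller than a quarter of the mesh. We make two observations.

First, if $s\le\tau_{j+1}-\kappa$, the words at levels $n,n-1,\dots,j+1$ can be decoded in turn with average error $e^{-\Omega(k)}$. Indeed, after the higher words are subtracted, level $i$ sees noise that is exactly $\mathcal N_{V_{i-1}+s}$ when averaged over the lower codebooks. Its rate is below the corresponding capacity.

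Second, if $s'\ge\tau_j+\kappa/2$, then
$$\mathbb E\operatorname{TV}(\nu_j*\mathcal N_{s'},\ \mathcal N_{V_j+s'})=e^{-\Omega(k)}.$$
This follows by induction on $j$. Replace $\nu_{j-1}*\mathcal N_{s'}$ by $\mathcal N_{V_{j-1}+s'}$, and apply soft covering to $\pi_j$.

Let $W_j=[\tau_j-\kappa,\tau_j+\kappa]\cap\mathcal S_2$ for $j\ge1$. For $0\le j<n$, let $O_j$ be the part of $[\tau_j,\tau_{j+1}]$ outside these windows. Apply both parts of Lemma 1, with $s'=s-\kappa/2$. Up to a mean squared Frobenius error $e^{-\Omega(k)}$, uniformly in $s$, we obtain the following couplings.

- On $O_j$, the Jacobian $J_s^\nu$ equals $D_j(s)I$, where $D_j(s)=V_j/(V_j+s)\le D(s)$.
- On $W_j$, it equals the Jacobian for $\pi_j*\mathcal N_{V_{j-1}}$. By (1), this is $\frac{V_{j-1}}vI+\frac s{v^2}A_v$, where $v=s+V_{j-1}$ and $A_v$ is as in Lemma 2.

For fixed codebooks, define
$$Z=\frac1k\sum_j\int_{W_j}\mathbb E\,\Phi(J_s)\,ds+\frac1k\sum_j\int_{O_j}\mathbb E\|J_s-D_j(s)I\|_F^2\,ds.$$
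By Lemma 2, the average of $Z$ over codebooks is at most $C_n(\theta+\sqrt\kappa)+o(1)$, where $C_n$ does not depend on $\theta$, $\kappa$ or $k$. There are $e^{O(k)}$ words, so with probability tending to one all have norm $O(\sqrt k)$. By Markov's inequality, we can fix codebooks with this norm bound and with $Z\le2C_n(\theta+\sqrt\kappa)+o(1)$.

Since $\Phi(J)\le\|J\|_F^2$ and $D_j\le D\le1$, the integral in the lemma is at most $Z+2\sqrt{|\mathcal S_2|Z}$.

Each $O_j$ has length at least half the mesh. It therefore contains a point at which $|D_\nu-D_j|\le C\sqrt{nZ}$, and $|D_j-D|\le C/n$ there. The function $sD_\nu(s)$ is nondecreasing by (2). For large $n$, every point of $\mathcal S_1$ lies between two such points at distance $O(1/n)$. Hence
$$\sup_{\mathcal S_1}|D_\nu-D|\le C(1/n+\sqrt{nZ}),$$
with $C$ independent of $n$. Choose $n$ large, then $\theta$ and $\kappa$ small, and then $k$ large. ∎

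The large eigenvalues of this block occur near the points $\tau_j$. We next spread them evenly over the noise levels.

**Lemma 4 (averaging over scales).** *For every $\delta>0$ there are $\theta$ and $C$ with the following property. For all large $k$, some finite Gaussian mixture $\bar\nu$ on $\mathbb R^k$, with component covariances at least $I/C$ and second moment at most $Ck$, satisfies for every $s\in\mathcal S$*
$$\Big|\frac{\mathbb E\operatorname{tr}J_s}k-D(s)\Big|\le\delta,\qquad\Big|\frac{\mathbb E\|J_s\|_F^2}k-(sD)'(s)\Big|\le\delta,\qquad\frac{\mathbb E\,\Phi(J_s)}k\le D(s)^2+\delta.$$

*Proof.* Choose $\varepsilon\in(0,1)$ so small that each interval $[s,(1+\varepsilon)s]$ with $s\in\mathcal S$ lies in $\mathcal S_1$, and $D$, $D^2$ and $(sD)'$ vary by at most $\delta/4$ on it. Take $\nu$ from Lemma 3 with accuracy $\delta'=\delta\varepsilon\min(1,s_0)/12$.

Put $N=k^3$ and $a_i=1+\varepsilon i/N$ for $0\le i<N$. By the Gilbert–Varshamov bound, there are $z_0,\dots,z_{N-1}\in\{\pm M\}^k$ at mutual distance at least $M\sqrt k$. Let $\bar\nu$ be the law of $z_T+x/\sqrt{a_T}$, where $T$ is uniform and $x\sim\nu$.

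For a large constant $M$, the nearest center recovers $T$ with error $e^{-\Omega(k)}$ throughout $\mathcal S$. Given $T=i$, the Jacobian of the component at noise $s$ has the law of $J^\nu_{a_is}$. Let $\mathcal F$ be any of the functionals $\operatorname{tr}$, $\|\cdot\|_F^2$ and $\Phi$. Lemma 1 and the bound $\mathbb E\|J\|_F^2\le\mathbb E|\epsilon|^4$ give
$$\mathbb E\mathcal F(J_s^{\bar\nu})=\frac1N\sum_i\mathbb E\mathcal F(J^\nu_{a_is})+o(1).$$

To replace this sum by an integral, differentiate $J_u^\nu(x+\sqrt u\,\epsilon)$ with $x$ and $\epsilon$ fixed. Let $\mathbb E'$ denote expectation over a posterior sample $x'$. Put $e=(x-x')/\sqrt u+\epsilon$ and $\chi=\langle e,e-\epsilon\rangle/(2u)$, so that $\chi$ is the derivative of the log-likelihood $-|e|^2/2$. The derivative of the Jacobian is
$$-J_u^\nu/u+\mathbb E'\big[(e-\mathbb E'e)(e-\mathbb E'e)^\top(\chi-\mathbb E'\chi)\big].$$
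Both $e$ and $\epsilon$ are marginally standard Gaussian, so this has root mean square Frobenius norm $O(k^2)$. Each function $u\mapsto\mathbb E\mathcal F(J_u^\nu)$ is thus $O(k^3)$-Lipschitz on $\mathcal S_1$. It follows that
$$\mathbb E\mathcal F(J_s^{\bar\nu})=\frac1{\varepsilon s}\int_s^{(1+\varepsilon)s}\mathbb E\mathcal F(J_u^\nu)\,du+O(1).$$

The first and third claims now follow from Lemma 3. For the second, (2) evaluates the integral as the increment of $k\,uD_\nu(u)$ over $[s,(1+\varepsilon)s]$. This is within $3ks\delta'$ of the increment of $k\,uD(u)$, which proves the claim. ∎

### D.4 Proof of Theorem 3

Choose $\delta>0$ with $11\delta\le\min(\gamma,\gamma^2)$ and $6\delta<\min_{\mathcal S}\{\xi(sD)'-D^2\}$. For a large constant $A$, put
$$k=\Big\lfloor\sqrt{\frac d{A\log(2/p)}}\Big\rfloor,\qquad L=\lfloor d/k\rfloor.$$
Let $\mu$ be the product of $L$ copies of $\bar\nu$ from Lemma 4 and $d-Lk<k$ standard Gaussian coordinates. The claims about the covariances, the second moment and $D_\mu$ follow from Lemma 4.

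Fix $s\in\mathcal S$. The Jacobian is block diagonal, with independent blocks $J^{(1)},\dots,J^{(L)}$. The trace, the energy and $\Phi$ are additive over blocks, and the extra coordinates contribute $O(k)=o(d)$ to each.

By (1) and Jensen's inequality, $\mathbb Ee^{\operatorname{tr}J^{(j)}/4}\le2^{k/2}$. Hence $\mathbb P(\operatorname{tr}J^{(j)}>3k)\le e^{-0.4k}$. Replace each of the three functionals of $J^{(j)}$ by zero on this event, which changes its mean by $o(1)$. The resulting variables lie in $[0,9k^2]$ and have mean $O(k)$, so they have variance $O(k^3)$.

Bernstein's inequality now shows that
$$\Big|\frac{\operatorname{tr}J_s}d-D\Big|\le3\delta,\qquad\Big|\frac{\|J_s\|_F^2}d-(sD)'\Big|\le3\delta,\qquad\frac{\Phi(J_s)}d\le D^2+3\delta,\tag{14}$$
except with probability at most $6e^{-c'L/k}+Le^{-0.4k}$. Here $c'>0$ does not depend on $A$, $d$ or $p$. Since $L/k\ge\frac12A\log(2/p)$ and $p\ge1/d$, this probability is at most $p$ once $A$ and then $d_0$ are large.

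Assume (14), and let $m$ be the number of eigenvalues greater than $\theta k$. Then
$$m\le\frac{\|J_s\|_F^2}{(\theta k)^2}\le C\log(2/p).$$
The remaining eigenvalues satisfy
$$\sum_{i>m}\lambda_i^2\le\Phi(J_s)\le d(D^2+3\delta)<\xi d\big((sD)'-3\delta\big)\le\xi\|J_s\|_F^2.$$
Thus $m\ge1$, $\operatorname{rank}_\eta(J_s)\le m$, and $\lambda_m>\theta k>1$.

Finally, $\sum_{i\le m}\lambda_i\le\sqrt m\,\|J_s\|_F=O(\sqrt{d\log d})$, which is at most $\delta d$ for large $d$. Therefore
$$\sum_{i>m}(\lambda_i-D)^2\le d(D^2+3\delta)-2dD(D-4\delta)+dD^2\le11\delta d\le\gamma^2d.\qquad∎$$

### D.5 Proofs of the corollaries

*Proof of Corollary 1.* For necessity, apply (10) to $\mu_d$ and let $d\to\infty$, so that $\zeta\to\xi$. Dividing by $v-u$ and letting $v-u\to0$ gives (5). For sufficiency, apply Theorem 3 with $p=1/d$. This gives $\mathbb E\operatorname{rank}_\eta(J_s)\le C\log(2d)+1$ throughout $\mathcal S$. Now let $\gamma\to0$ sufficiently slowly with $d$. ∎

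*Proof of Corollary 2.* The new eigenvalues equal $\Lambda/(\Lambda+s)<1<\lambda_m$. The top $m$ eigenvectors are therefore orthogonal to the new coordinates. The energy outside them is at most $d(\xi/2+\gamma)^2+\xi^2d/5$, while the total energy is at least $d(\xi/2-\gamma)$. Since $1/4+1/5<1/2$, the ratio is less than $\xi$ for small $\gamma$. Hence the numerical rank is at most $m$. ∎
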